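# Identification of a generic piecewise linear slowness from the first arrivals of a single source

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of a continuous, piecewise linear slowness in the eikonal equation from first arrival times on the boundary. In a polygon, call such a slowness nondegenerate if it is constant along no edge of its triangulation and its gradient jumps across every interior edge. We prove that, within this class, the arrival times from one source on an arbitrarily short boundary arc determine the slowness almost everywhere on the set swept by the first arrival paths to that arc. The triangulation, the source position and the origin time need not be known, and caustics and guided waves are allowed. In higher dimensions we prove a version for generic media on a common mesh, along paths that cross the mesh transversally in both media. On a fixed planar mesh, almost every slowness for which each node belongs to an illuminated triangle is determined with Lipschitz stability. For these media the global minimisers of the discrete problem of Deckelnick, Elliott and Styles have error $O(\sqrt h+\delta_h+\varepsilon)$, where $h$ is the grid size, $\delta_h$ the regularisation parameter and $\varepsilon$ the noise level. The main tool is Ax's functional version of Schanuel's conjecture.

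**Mathematics Subject Classification (2020)** 35R30 · 49L25 · 65N15 · 65N21 · 12H05

## 1 Introduction

Let a bounded polyhedral Lipschitz domain $\Omega\subset\mathbb R^n$, $n\ge2$, with boundary $\Gamma$ be filled with a medium of continuous slowness $a>0$. A signal emitted at $x_0\in\Omega$ first reaches $x\in\bar\Omega$ at the time

$$u_a(x)=\min\Big\{\int_\xi a\,ds\ \Big|\ \xi\text{ is a Lipschitz path in }\bar\Omega\text{ from }x_0\text{ to }x\Big\}.\tag{1.1}$$

This function solves $|\nabla u_a|=a$ away from $x_0$, with the Soner boundary condition. First arrival tomography seeks $a$ from observations $u_{obs}$ of $u_a$ on $\Gamma$. In computations one minimises

$$\mathcal J(a)=\frac12\int_\Gamma|u_a-u_{obs}|^2\,do,\tag{1.2}$$

or a sum of such terms over a few sources, on a finite dimensional set $K$, see e.g. [6, 9, 13].

Deckelnick, Elliott and Styles [6] analysed a finite difference version of this problem. They proved an $O(\sqrt h)$ bound for the state and showed that a subsequence of discrete minimisers tends to a minimiser of (1.2). Their experiments use linear finite elements for $a$ and between one and twelve sources. Whether the limit is the true slowness, and how fast it is approached, depends on uniqueness and stability for the inverse problem, which are not addressed in [6].

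The available theory does not cover this situation. Uniqueness theorems for laterally varying media use a continuum of sources together with geometric hypotheses such as simplicity [14] or a convex foliation [16]. For interior sources see [15], and [7], where finitely many of them give an approximate reconstruction. A single source is known to suffice for certain media depending on one variable, by the Herglotz–Wiechert method, cf. [4, 11]. Results on finite dimensional unknowns, such as [1] and, for the linear ray transform, [2], start from uniqueness with complete data and require sufficiently many measurements. Piecewise constant functions are recovered in [12] from the complete linear ray transform. We are not aware of a uniqueness theorem for the nonlinear problem with finite element slowness and a fixed number of sources.

The purpose of this paper is to show that for a generic piecewise linear slowness one source is enough, however many elements there are, wherever its first arrivals illuminate the medium. The reason is that a ray picks up a new exponential in each element, and these exponentials are algebraically independent as functions of the take-off direction. The contribution of one element therefore cannot be imitated by the others.

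In Sect. 2 we state the nondegeneracy condition and describe the minimisers of (1.1). Section 3 proves the algebraic independence and deduces that a family of rays determines the last element it has crossed. The main result, Theorem 4.3, follows in Sect. 4. It says that if two nondegenerate planar media, each with its own mesh and source, give the same arrival times up to a constant on an open set $\Sigma\subset\Gamma$, then they agree almost everywhere on the union of the first arrival paths to $\Sigma$. No assumption is made on the geometry of these paths. For $n\ge3$ we need a common mesh and transversal paths in both media. In Sect. 5 we return to the planar setting of [6]. For almost every fully illuminated $a\in K$ we prove Lipschitz stability and an error bound for the reconstructed slowness. Section 6 illustrates the hypotheses.

The transcendence theorem we use is due to Ax [3], and Step 1 in the proof of Lemma 3.4 adapts a device from its proof. The compactness argument for Lipschitz stability is a familiar one, cf. [5]. Related in spirit are the identification of polygons from one measurement in the conductivity problem [10] and the algebraic recovery of a generic stiffness tensor from a small part of its slowness surface [8].

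## 2 First arrival paths in a piecewise linear medium

### 2.1 Notation and assumptions

From now on a slowness is positive, continuous and affine on each simplex of a conforming triangulation of $\bar\Omega$. Faces of dimension $n-1$ are called facets.

**Definition 2.1** A slowness is *nondegenerate* if it is constant on no facet and its gradients on any two simplices with a common facet are different. For $n\ge3$ we also require that the gradient $g$ on any simplex and the unit normals $\nu,\nu'$ of any two of its facets satisfy $g\cdot\nu\neq0$ and

$$|g|^2\,\nu\cdot\nu'\ne(g\cdot\nu)(g\cdot\nu').\tag{2.1}$$

For $n=2$, (2.1) just says that $g$ is parallel to neither $\nu$ nor $\nu'$, so it holds automatically. The nodal values of the degenerate slownesses on a given mesh lie in a proper algebraic set. For $n=2$ this set is a finite union of hyperplanes.

A minimiser in (1.1) is called a *first arrival path*. We parametrise it by $|\dot\xi|=a(\xi)$. It is then injective, and inside a simplex it is a *ray*, that is, a solution of

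$$\dot\xi=p,\qquad\dot p=a(\xi)\nabla a,\qquad|p|=a(\xi).\tag{2.2}$$

The path is *direct* if, after leaving the source, it meets the facets only finitely often, and always transversally and in their relative interiors. For a nonempty, relatively open set $\Sigma\subset\Gamma$, the *illuminated set* $I_a(\Sigma)$ is the union of all first arrival paths ending in $\Sigma$.

A set is *non-null* if it has positive outer measure. We shall often use two facts. If a non-null set is divided into countably many parts, then one part is non-null. An analytic function on a connected open set that vanishes on a non-null subset vanishes identically.

### 2.2 Regularity of the paths

**Lemma 2.2** *Let $\xi$ be a first arrival path ending at $y$.*

(a) *$\xi$ is $C^1$ near every time at which it lies in $\Omega$ or in the relative interior of a boundary facet.*

(b) *If $y$ lies in the relative interior of a boundary facet and $u_a|_\Gamma$ is differentiable at $y$, then its gradient is the tangential part of the final momentum $p$.*

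(c) *If $n=2$, then $\xi$ consists of finitely many arcs inside triangles and finitely many segments of edges.*

*Proof* (a) Near the points in question $\bar\Omega$ is convex. Use arclength, and compare a short piece of length $r$ with its chord, of length $r'$. Minimality and the Lipschitz continuity of $a$ give $r-r'\le Cr^2$. If $m$ is the mean of $\xi'$ over the piece, then

$$\int|\xi'-m|^2\,ds=r-r'^2/r\le Cr^2.$$

By Campanato's criterion, $\xi'\in C^{0,1/2}$.

(b) Take $z$ on $\xi$ with $|z-y|=r$, and $y'\in\Gamma$ with $|y'-y|=r^{3/2}$. Joining $z$ to $y'$ by a segment and using (a), we get

$$u_a(y')-u_a(y)\le a(y)\big(|y'-z|-|y-z|\big)+Cr^2\le p\cdot(y'-y)+o(|y'-y|).$$

This implies the claim.

(c) The path visits each vertex at most once. Near a time at which it is tangent to an edge at an interior point, the unit tangent has the same value at all times of tangency. Between those times the crossings are isolated, and the curvature is bounded by (2.2). Hence the unit tangent is uniformly Lipschitz between visits to vertices, and it has one-sided limits at all times.

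Suppose that infinitely many arcs accumulate at a time $t_*$ from one side. On that side of $t_*$ the path stays in a narrow cone, so it meets only one edge. Let $\nu$ be the normal of this edge and $\zeta$ the signed distance from its line. On each arc $\ddot\zeta=a\,g\cdot\nu$, where $g$ is the local gradient. Since $\zeta$ vanishes at both ends of the arc, $\zeta\,g\cdot\nu<0$ inside it and $\dot\zeta\ne0$ at its ends.

Each arc is therefore followed immediately by another one in the direction of $t_*$. Along the resulting infinite chain, $\zeta\to0$ and, by Rolle's theorem, $\dot\zeta\to0$. However,

$$H=\tfrac12\dot\zeta^2-a\,\zeta\,g\cdot\nu$$

is positive and continuous along the chain, and $|\dot H|=|\dot a\,\zeta\,g\cdot\nu|\le CH$. So $H$ cannot tend to zero in finite time, a contradiction. The rest of the path lies in the edges, and it consists of finitely many segments by injectivity. □

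Part (a) has a consequence that we use repeatedly:

(NC) *Two first arrival paths from the same source cannot pass through a point of $\Omega\setminus\{x_0\}$ in different directions.*

Otherwise we could follow one path up to that point and the other afterwards, and obtain a first arrival path with a corner.

## 3 Analytic families of rays

### 3.1 Fans

**Definition 3.1** Let $U\subset\mathbb R^{n-1}$ be open and connected. A *fan* of length $N\ge1$ over $U$ consists of

- affine functions $\ell_j$ with gradients $g_j=\gamma_je_j$, where $\gamma_j>0$ and $|e_j|=1$, and hyperplanes $\Lambda_j$ with unit normals $\nu_j$, for $1\le j\le N$;
- real analytic maps $t_1,\dots,t_N:U\to(0,\infty)$ and $z_j,p_j:U\to\mathbb R^n$, $0\le j\le N$, with $|p_0|=\ell_1(z_0)>0$.

The flow (2.2) with slowness $\ell_j$ must carry $(z_{j-1},p_{j-1})$ to $(z_j,p_j)$ in time $t_j$, with $z_j\in\Lambda_j$. Writing $\kappa_j$ for the orthogonal projection of $p_{j-1}$ onto $e_j^\perp$, we also require the following.

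(F1) $\ell_j$ is not constant on $\Lambda_j$. For $j<N$, the functions $\ell_j$ and $\ell_{j+1}$ are different but agree on $\Lambda_j$. If $n\ge3$, then $g_j\cdot\nu_j\ne0$ for all $j$, and $g_{j+1},\nu_j,\nu_{j+1}$ satisfy (2.1) for $j<N$.

(F2) The map $\kappa_1$ has rank $n-1$ somewhere, and the components of $z_0,p_0$ are algebraic over $\mathbb R(\kappa_1)$. If $n\ge3$, then $z_0$ is constant.

(F3) $t_1$ is not constant.

For $n=2$ the relation (2.1) in (F1) again holds automatically.

Let $M$ be the quotient field of the ring of real analytic functions on $U$. Let $F_0$ be the algebraic closure of $\mathbb R(\kappa_1)$ in $M$. It has transcendence degree $n-1$ over $\mathbb R$. In this section we shrink $U$ whenever convenient, since this does not affect identities between analytic functions.

Consider the $j$-th arc and drop the index $j$. Along the arc, $\kappa$ is conserved and $\ell\pm p\cdot e$ are multiplied by $E^{\pm1}$, where $E=\exp(\gamma t)$. Put

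$$\rho=|\kappa|,\qquad A=\ell(z_j),\qquad P=p_j\cdot e.$$

Then $A^2=P^2+\rho^2$ and

$$A=\ell(z_{j-1})\cosh\gamma t+(p_{j-1}\cdot e)\sinh\gamma t,\qquad z_j=z_{j-1}+t\kappa+\frac{A-\ell(z_{j-1})}{\gamma}\,e.\tag{3.1}$$

We shall show inductively that

$$\kappa\text{ takes its values in no proper affine subspace of }e^\perp.\tag{3.2}$$

Once (3.2) is known, we may assume that $\rho$ and $\nu\cdot\kappa$ have no zeros. We then define $w=w_j=(A+P)/\rho>0$, so that

$$A=\tfrac\rho2(w+w^{-1}),\qquad P=\tfrac\rho2(w-w^{-1}).\tag{3.3}$$

Let $F_j$ be the algebraic closure of $F_{j-1}(w_j)$ in $M$. If $z_{j-1},p_{j-1}$ have components in $F_{j-1}$, then so do $\kappa$, $\rho$ and $w/E$. Solving the equation $\nu\cdot z_j=\text{const}$ for $t$, we find

$$t=t^\circ+\lambda A,\qquad z_j=z^\circ+A\,d,\qquad p_j=\kappa+P\,e,\tag{3.4}$$

where

$$\lambda=-\frac{\nu\cdot e}{\gamma\,\nu\cdot\kappa},\qquad d=\frac e\gamma+\lambda\kappa,$$

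and $t^\circ,z^\circ,\lambda,d$ have components in $F_{j-1}$. In particular $t_j,E_j,z_j,p_j$ have components in $F_j$.

For a fixed vector $B\in\mathbb R^n$ we have

$$B\cdot d\equiv0\quad\Longrightarrow\quad B\in\mathbb R\nu.\tag{3.5}$$

Indeed, the vector $(B\cdot e)\nu-(\nu\cdot e)B$ is then orthogonal to $e$ and to $\kappa$, so it vanishes by (3.2). This proves (3.5) if $\nu\cdot e\ne0$. Otherwise $n=2$ and $B\cdot e=0$, which gives the same conclusion.

### 3.2 Transcendence

We use the following case of [3, Theorem 3].

**Theorem 3.2** (Ax) *Let $y_1,\dots,y_m$ be real analytic on $U$ and linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(y_1,\dots,y_m,\exp y_1,\dots,\exp y_m)$ over $\mathbb R$ is at least $m$ plus the generic rank of the Jacobian of $(y_1,\dots,y_m)$.*

For such functions it follows that

$$\operatorname{trdeg}_{\mathbb R}F_0(y_1,\dots,y_m,\exp y_1,\dots,\exp y_m)\ge m+n-1.\tag{3.6}$$

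To see this, add to the list the $n-1$ coordinates of $c\kappa_1$ in $e_1^\perp$. For all but countably many $c\in\mathbb R$ the list stays independent, and Theorem 3.2 gives the bound $m+2(n-1)$. Now discard the $n-1$ new exponentials.

**Lemma 3.3** *For every fan and $1\le j\le N$, property (3.2) holds and*

(a) *$w_j$ is transcendental over $F_{j-1}$;*

(b) *if $B_1\cdot p_j+B_2\cdot z_j$ is constant for some $B_1,B_2\in\mathbb R^n$, then $B_1=0$ and $B_2\in\mathbb R\nu_j$.*

*Proof* We use induction on $j$. Property (3.2) follows from (F2) if $j=1$, and from (b) for $j-1$ otherwise.

Next, (a) implies (b). By (a) and (3.3),

$$1,\ A,\ P,\ AP\quad\text{are linearly independent over }F_{j-1}.\tag{3.7}$$

Inserting (3.4) into the relation in (b) gives $B_1\cdot e=0$ and $B_2\cdot d=0$. By (3.5), $B_2\in\mathbb R\nu$. Hence $B_1\cdot\kappa$ is constant, and $B_1=0$ by (3.2).

It remains to prove (a). For $j=1$ it follows from (F3) and (3.6). Assume the lemma up to $j$, and suppose that $w_{j+1}$ is algebraic over $F_j$. We write $F=F_{j-1}$, omit the index $j$, and mark the index $j+1$ by a prime.

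The field $F_j$ has transcendence degree $j+n-1$ and contains $t'$ and $E'$. By (3.6), the functions $\gamma_1t_1,\dots,\gamma_jt_j,\gamma't'$ satisfy a nontrivial rational relation modulo constants. It involves $t'$, because $E_1,\dots,E_j$ are algebraically independent. Thus

$$\gamma't'=\sum_{i\le j}q_i\gamma_it_i+\text{const},\qquad q_i\in\mathbb Q.$$

With $q=q_j$ this gives

$$t'=r_0+r_1A,\qquad E'=\mu w^q,\qquad r_0,r_1,\mu\in F,\quad\mu>0,$$

and $r_1=0$ if $q=0$.

Put $\eta=\nu'-(\nu'\cdot e')e'$, $\beta=\nu'\cdot e'/\gamma'$ and $c=e\cdot e'$. The vector $g-g'$ is a nonzero multiple of $\nu$, and $g$ is not parallel to $\nu$. Hence $|c|<1$, and (2.1) gives $\eta\cdot e\neq0$. By (3.1), the condition $z'\in\Lambda'$ reads

$$(\eta\cdot p)\,t'+\beta\big(A\cosh\gamma't'+(p\cdot e')\sinh\gamma't'\big)+\eta\cdot z=\text{const}.\tag{3.8}$$

We distinguish three cases.

*Case 1: $\beta=0$.* The coefficients of $AP$ and $P$ in (3.8) are $(\eta\cdot e)r_1$ and $(\eta\cdot e)r_0$. Both vanish by (3.7). So $t'=0$, a contradiction.

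*Case 2: $\beta\ne0$ and $q\neq0$.* The middle term in (3.8) equals

$$\frac\beta2\Big[(A+p\cdot e')\,\mu w^q+(A-p\cdot e')\,\mu^{-1}w^{-q}\Big],$$

where

$$A\pm p\cdot e'=\frac\rho2\big[(1\pm c)w+(1\mp c)w^{-1}\big]\pm\kappa\cdot e'.$$

In this term the coefficients of $w^{1+|q|}$ and $w^{-1-|q|}$ are nonzero and both have the sign of $\beta$. The other terms of (3.8) are $F$-linear combinations of $1$, $A$, $P$ and $AP=\rho^2(w^2-w^{-2})/4$. Their contributions to these two coefficients therefore add up to zero. Distinct rational powers of $w$ are linearly independent over $F$, so we have a contradiction.

*Case 3: $\beta\ne0$ and $q=0$.* Now $t',E'\in F$, and the coefficient of $P$ in (3.8) gives

$$(\eta\cdot e)\,t'+\beta c\sinh\gamma't'=0.$$

This equation has isolated roots, so $t'$ is constant. Then (3.8) is a relation as in (b), with $B_1=t'\eta+\beta\sinh(\gamma't')\,e'\ne0$. This contradicts the induction hypothesis. □

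### 3.3 Comparison of two fans

**Lemma 3.4** *Consider two fans over $U$, of lengths $N$ and $\tilde N$, with the same last hyperplane $\Lambda$, whose normal is $\nu$. Suppose that*

$$z_N=\tilde z_{\tilde N},\qquad p_N-\tilde p_{\tilde N}\in\mathbb R\nu,\qquad(p_N\cdot\nu)(\tilde p_{\tilde N}\cdot\nu)>0\qquad\text{on }U.$$

*Then $\ell_N=\tilde\ell_{\tilde N}$ and $p_N=\tilde p_{\tilde N}$.*

*Proof* **Step 1.** We first show that $\tilde\rho_{\tilde N}\in F_{N-1}$.

Let $D$ be a coordinate derivative on $U$, and let $\delta:M\to M$ be an arbitrary $\mathbb R$-linear derivation. Define

$$\sigma_j=\delta p_j\cdot Dz_j-Dp_j\cdot\delta z_j,\qquad\omega_j(\delta)=\frac{\delta E_j}{\gamma_jE_j}-\delta t_j.$$

We have $\omega_j(D)=0$. A general derivation respects only algebraic relations, so $\omega_j(\delta)$ need not vanish.

Let $y$ be the projection of $z_j$ onto $e_j^\perp$. By (3.3),

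$$\sigma_j=\delta\kappa\cdot Dy-D\kappa\cdot\delta y+\frac\rho\gamma\Big(D\rho\,\frac{\delta w}w-\delta\rho\,\frac{Dw}w\Big).$$

The same formula gives $\sigma_{j-1}$ if $y$ and $w$ are replaced by $y-t\kappa$ and $w/E$. Subtracting, and using $DE=\gamma E\,Dt$, we obtain

$$\sigma_j-\sigma_{j-1}=\rho_jD\rho_j\;\omega_j(\delta).$$

Moreover $\sigma_0=0$. This is clear if $z_0$ is constant. If $n=2$, it holds because two derivations of a field of transcendence degree one are linearly dependent over $M$.

Since $\delta z_N$ and $Dz_N$ are orthogonal to $\nu$, the hypotheses give $\sigma_N=\tilde\sigma_{\tilde N}$. Hence

$$\sum_{j=1}^N\rho_jD\rho_j\;\omega_j(\delta)=\sum_{i=1}^{\tilde N}\tilde\rho_iD\tilde\rho_i\;\tilde\omega_i(\delta).\tag{3.9}$$

As $\delta$ varies, the vectors $(\omega_1(\delta),\dots,\omega_N(\delta),\tilde\omega_1(\delta),\dots,\tilde\omega_{\tilde N}(\delta))$ form an $M$-linear subspace $V$ of $M^{N+\tilde N}$. It is invariant under every $D$, because

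$$D\big(\omega_j(\delta)\big)=\omega_j(D\delta-\delta D),$$

and likewise for $\tilde\omega_i$. Take the basis of $V$ in reduced row echelon form. A derivative of a basis vector lies in $V$ and vanishes in all pivot positions, so it is zero. Thus $V$ has a basis of real vectors.

By Lemma 3.3(a) there is a derivation of $M$ that vanishes on $\tilde F_{\tilde N-1}$ and satisfies $\delta\tilde w_{\tilde N}=\tilde w_{\tilde N}$. For this derivation $\tilde\omega_i(\delta)=0$ when $i<\tilde N$, while $\tilde\omega_{\tilde N}(\delta)=1/\tilde\gamma-\tilde\lambda\tilde P\neq0$. So $V$ contains a vector $(v_1,\dots,v_N,0,\dots,0,1)$. As $V$ has a real basis, the $v_j$ can be chosen real. Inserting this vector into (3.9) and integrating, we find

$$\tilde\rho_{\tilde N}^2=\sum_{j=1}^Nv_j\rho_j^2+\text{const}\ \in F_{N-1}.$$

**Step 2.** We omit the indices $N,\tilde N$ and put $F=F_{N-1}$. By (3.4) and (3.5),

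$$\tilde A=\tilde\ell(z^\circ)+(\tilde g\cdot d)A,\qquad\tilde g\cdot d\ne0.\tag{3.10}$$

By Step 1, $\tilde P^2=\tilde A^2-\tilde\rho^2$ belongs to the ring of Laurent polynomials $F[w,w^{-1}]$.

Let $\pi$ be the common tangential part of $p$ and $\tilde p$, and let $R=\pi\cdot\tilde e$. Since $\tilde e$ is not parallel to $\nu$, Lemma 3.3(b) shows that $R\ne0$. Squaring the identity $\tilde P-R=(\tilde e\cdot\nu)(\tilde p\cdot\nu)$ gives

$$2R\tilde P=\tilde P^2+R^2-(\tilde e\cdot\nu)^2\big(\tilde A^2-|\pi|^2\big).$$

So $\tilde P\in F(w)$. Its square is a Laurent polynomial, and hence so is $\tilde P$.

The product of $\tilde A+\tilde P$ and $\tilde A-\tilde P$ is $\tilde\rho^2\in F\setminus\{0\}$, so both factors are monomials:

$$\tilde A\pm\tilde P=\tilde\rho\,(\mu w^q)^{\pm1},\qquad q\in\mathbb Z,\quad\mu\in F,\quad\mu>0.$$

By (3.10), the coefficients of $w$ and $w^{-1}$ in $\tilde A$ are equal and nonzero. This forces $q=\pm1$ and $\mu=1$. With $s=\tilde\rho/\rho\in F$ we conclude that

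$$\tilde A=sA,\qquad\tilde P=\pm sP.\tag{3.11}$$

**Step 3.** We claim that $\tilde P=p\cdot\tilde e$. This is immediate if $\tilde e\cdot\nu=0$. Otherwise $\tilde p\cdot\nu=(\tilde P-R)/(\tilde e\cdot\nu)$, and we can write

$$p\cdot\nu=\alpha_0+\alpha_1P,\qquad\tilde p\cdot\nu=\tilde\alpha_0+\tilde\alpha_1P$$

with coefficients in $F$. From $(\tilde p\cdot\nu)^2-(p\cdot\nu)^2=(s^2-1)(P^2+\rho^2)$ we get

$$\tilde\alpha_0^2-\alpha_0^2=(s^2-1)\rho^2,\qquad\tilde\alpha_1^2-\alpha_1^2=s^2-1,\qquad\tilde\alpha_0\tilde\alpha_1=\alpha_0\alpha_1.$$

At a point where $s\ne1$, the first two equations would give $|\tilde\alpha_0\tilde\alpha_1|\neq|\alpha_0\alpha_1|$. Hence $s=1$. The sign hypothesis gives $\tilde p=p$, which proves the claim.

In either case, (3.11) becomes $\kappa\cdot\tilde e+(e\cdot\tilde e)P=\pm sP$. Thus $\kappa\cdot\tilde e=0$, so $\tilde e=\pm e$ by (3.2), and $s=1$. Consequently $\tilde A=A$ and $\tilde p=p$. Finally, $\tilde\ell$ is an affine function of $\ell$, and it agrees with $\ell$ at the nonconstant values $A$. So $\tilde\ell=\ell$. □

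### 3.4 The linearised problem

**Lemma 3.5** *Let $f_1,\dots,f_N$ be affine functions, and let $J_j$ be the integral of $f_j$ with respect to arclength over the $j$-th arc of a fan. If $J_1+\dots+J_N\in F_0$, then all $f_j$ vanish.*

*Proof* Omit the index $j$ and write $f(x)=c_0+c_1\ell(x)+B\cdot x$ with $B\perp e$. Along the arc $ds=\ell\,dt$. With $A,P$ denoting running values, $\dot A=\gamma P$ and $\dot P=\gamma A$. Hence a primitive of $f\ell$ is

$$\frac{(c_0+B\cdot\xi)P}{\gamma}+\frac{c_1AP}{2\gamma}+\frac{c_1\rho^2t}2-\frac{(B\cdot\kappa)A}{\gamma^2}.$$

Thus $J_j\in F_j$, and the hypothesis implies $J_N\in F_{N-1}$.

Insert (3.4) for $j=N$. By (3.7), the coefficients of $AP$ and $A$ vanish:

$$\lambda\,B\cdot\kappa+\frac{c_1}2=0,\qquad\frac{c_1\rho^2\lambda}2-\frac{B\cdot\kappa}{\gamma^2}=0.$$

It follows that $(B\cdot\kappa)(\rho^2\lambda^2+\gamma^{-2})=0$. So $B=0$ by (3.2), and $c_1=0$. The coefficient of $P$ then gives $c_0=0$. Now repeat the argument for $j=N-1,\dots,1$. □

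## 4 Uniqueness for the inverse problem

### 4.1 Reduction to fans

Let $n=2$, and consider first arrival paths ending on $\Gamma$. A time is *singular* if the path is at the source, at a vertex, or on an edge and tangent to it. The maximal intervals of nonsingular times define the *legs* of the path. By Lemma 2.2, a path consists of finitely many legs and segments of edges. A leg is *regular* if its end is not singular. It is then the last part of the path and reaches $\Gamma$ transversally.

**Lemma 4.1** *Let $n=2$ and let $a$ be nondegenerate.*

(a) *There are countably many fans, transversal to their lines $\Lambda_1,\dots,\Lambda_N$, such that every regular leg is a member of one of them. The $\ell_j$ are given by $a$ on the triangles crossed.*

(b) *Only countably many legs are not regular.*

*Proof* A leg starts in one of two ways.

- It starts at the source or at a vertex. We then let $\theta$ be its initial angle.
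- It leaves an edge tangentially, in a direction $\tau$. We then let $\theta$ be its position on the line $\Lambda_0$ of that edge.

In the second case $g_1\cdot\nu_0\ne0$, where $\nu_0$ is the normal of $\Lambda_0$, since otherwise the ray would stay in $\Lambda_0$. So $\kappa_1$ is a fixed nonzero vector times the nonconstant function $\ell_1(z_0)$. In both cases (F2) holds.

Fix the type of start and the sequence of triangles and edges. There are countably many choices. Determine the times $t_j$ by the equations $z_j\in\Lambda_j$, with two conventions for the last one.

- If the leg ends at a vertex, take for $\Lambda_N$ the line of an edge of the last triangle that contains this vertex and is transversal to the leg.
- If it ends tangentially in the interior of an edge with line $\Lambda_N$, use the equation $p_N\cdot\nu_N=0$ instead. Its $t_N$-derivative is $\ell_N\,g_N\cdot\nu_N$, which is nonzero as above.

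By the implicit function theorem, the relevant solutions $(\theta,t_1,\dots,t_N)$ lie on countably many analytic graphs over intervals of $\theta$.

We check that such a graph is a fan whenever $z_N\in\Lambda_N$ identically. Condition (F1) follows from nondegeneracy. To verify (F3), suppose that $t_1$ is constant.

For a start at a point, (3.1) shows that $z_1$ is an invertible affine function of $p_0$. Since $p_0$ runs through an arc of a circle, $z_1$ cannot stay in a line.

For a tangential start, let $z_*$ be the zero of $\ell_1$ on $\Lambda_0$. The flow is linear in $(\xi-z_*,p)$, so $z_1-z_*$ is $\ell_1(z_0)$ times a fixed vector. Hence $z_*\in\Lambda_1$. Distinct edge lines of a triangle meet at a vertex, where $\ell_1>0$, so $\Lambda_1=\Lambda_0$. But the distance of the ray from $\Lambda_0$ is strictly convex in time, and the ray cannot return. This proves (F3), and with it (a).

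If a graph contained uncountably many legs that are not regular, then by analyticity either $z_N$ would be identically a vertex, or $z_N\in\Lambda_N$ and $p_N\cdot\nu_N=0$ would hold identically. Both contradict Lemma 3.3(b). □

In the fans of part (a), $z_N$ is analytic and nonconstant. A null set of end points therefore corresponds to a null set of parameters. Hence

$$\text{the regular legs ending in a null subset of }\Gamma\text{ cover a set of area zero.}\tag{4.1}$$

### 4.2 The two-dimensional case

In the rest of Sect. 4, $a$ and $b$ are nondegenerate slownesses, and $u_a$, $u_b$ are their arrival times from sources $x_0$, $\tilde x_0\in\Omega$, respectively. We assume that

$$u_a-u_b\text{ is constant on a nonempty, relatively open set }\Sigma\subset\Gamma.\tag{4.2}$$

For $n=2$ the two triangulations may differ.

**Lemma 4.2** *Let $n=2$. For almost every $y\in\Sigma$ the following holds. If a regular leg for $a$ ends at $y$, then this curve is also the last leg of every first arrival path for $b$ to $y$, and $a=b$ on it.*

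*Proof* Suppose that the assertion fails on a non-null set $Y$. For each $y\in Y$ choose a leg for $a$ and a path for $b$ for which it fails. We shall repeatedly replace $Y$ by a non-null subset.

By (4.2) and Lemma 2.2(b), we may assume that the two final momenta have the same tangential part. We may also assume that the legs for $a$ belong to one fan $\mathcal F$. Since $z_N$ has only countably many critical values, we may use $z_N$ itself as the parameter.

Suppose that the paths for $b$ arrive tangentially on a non-null set. Then $p_N\cdot\tau=\pm\tilde\ell(z_N)$ identically, where $\tau$ is the unit tangent and $\tilde\ell$ is an affine piece of $b$. This is excluded by Lemma 3.3(b). So we may assume that these paths end with regular legs from one fan $\tilde{\mathcal F}$, parametrised in the same way.

Measure time backwards from $\Gamma$. The crossing times and the starting times of both fans are analytic functions. After shrinking the parameter interval, any two of them are either identical or nowhere equal.

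By Lemma 3.4, the last affine functions and the final momenta coincide. The rays therefore coincide backwards until one of the fans starts or crosses one of its lines. Suppose that neither starts at that time and that, say, $\mathcal F$ crosses $\Lambda_j$. Cut both fans at this time and keep their initial parts.

The initial part of $\mathcal F$ is a fan. We claim that the initial part of $\tilde{\mathcal F}$ is a fan with last line $\Lambda_j$. If $\tilde{\mathcal F}$ also crosses a line at this time, that line is $\Lambda_j$, because $z_j$ is nonconstant. Otherwise its last affine function is $\ell_{j+1}$, which is nonconstant on $\Lambda_j$, and only (F3) could fail. In that event $z_j,p_j$ would have components in $\tilde F_0$, which has transcendence degree one. This is impossible, since $\rho_j$ and $w_j$ are algebraically independent by Lemma 3.3.

Thus Lemma 3.4 applies to the initial parts. Continuing in this way, we see that the rays and the affine functions coincide until one fan starts. It remains to show that the other fan starts at the same time. By symmetry, suppose that we reach the start of $\tilde{\mathcal F}$ in the interior of the legs of $\mathcal F$.

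If $\tilde{\mathcal F}$ starts at a point, then the legs of $\mathcal F$ pass through it in different directions. This contradicts (NC).

Otherwise $\tilde{\mathcal F}$ starts tangentially on a line. This does not happen at a crossing time of $\mathcal F$, because the two lines would then coincide and crossings are transversal. Near their points of contact, the rays of $\mathcal F$ are therefore graphs of strictly convex functions over the line, touching it at different points. Two of them with nearby parameters in $Y$ intersect between these points, with slopes of opposite sign. This again contradicts (NC).

So the legs coincide and $a=b$ on them, contrary to the choice of $Y$. □

**Theorem 4.3** *Let $n=2$. Let $a$ and $b$ be nondegenerate piecewise linear slownesses on possibly different triangulations, with sources $x_0,\tilde x_0\in\Omega$. If $u_a-u_b$ is constant on a nonempty, relatively open set $\Sigma\subset\Gamma$, then*

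$$a=b\quad\text{almost everywhere on }I_a(\Sigma).$$

*If, in addition, a subset of $\Sigma$ of positive length is reached by direct paths for $a$, then $x_0=\tilde x_0$ and the constant is zero.*

*Proof* The set $I_a(\Sigma)$ is covered by the source, the edges, the countably many legs of Lemma 4.1(b), and the regular legs ending in $\Sigma$. By Lemma 4.2 and (4.1), $a=b$ on these regular legs outside a set of area zero. This proves the first assertion.

A direct path is a single regular leg starting at $x_0$. Under the additional hypothesis, Lemma 4.2 yields first arrival paths for $b$ that leave $x_0$ in different directions. By (NC), $x_0=\tilde x_0$. These paths are then the same for both media, and $a=b$ on them. So their travel times agree. □

### 4.3 Higher dimensions

**Theorem 4.4** *Let $n\ge3$, let $a$ and $b$ be nondegenerate on the same triangulation, and assume (4.2). Let $Y$ be the set of points of $\Sigma$ that are reached by a direct path for $a$ and by a direct path for $b$. For almost every $y\in Y$ these paths coincide, and $a=b$ on every simplex they cross. In particular, $x_0=\tilde x_0$ if $Y$ is non-null.*

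*Proof* As in Lemma 4.1, the direct paths belong to countably many fans, with the initial direction as parameter. Condition (F3) holds because an open piece of an ellipsoid lies in no hyperplane.

Suppose that the assertion fails on a non-null set. By Sard's theorem we may restrict ourselves to one fan for each medium, both parametrised by the end point. Lemmas 2.2(b) and 3.4 show that $a=b$ on the last simplex and that the final momenta agree. The rays then coincide backwards until they reach a facet or one of the sources.

If both continue across a facet, we delete the last arc of each fan and apply Lemma 3.4 again. After finitely many steps one source is reached. If the paths for the other medium continued beyond it, they would pass through this point in different directions, contradicting (NC). Hence the paths coincide and $a=b$ on the simplices crossed, which is a contradiction. □

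## 5 Stability and error estimate

### 5.1 The continuous problem

Let $n=2$. Fix a triangulation with nodal basis $\phi_1,\dots,\phi_L$ and numbers $0<A_m<A_M$. As in [6], let

$$K=\Big\{\sum_{l=1}^La_l\phi_l\ \Big|\ A_m\le a_l\le A_M\Big\},$$

equipped with Lebesgue measure on the nodal values.

We allow $S\ge1$ known sources, with arrival times $u_a^1,\dots,u_a^S$, and define

$$\Phi:K\to L^2(\Sigma)^S,\qquad\Phi(a)=(u_a^1,\dots,u_a^S)|_\Sigma.$$

Since $u_b\le\max(b/a)\,u_a$, the map $\Phi$ is Lipschitz continuous.

A triangle is *illuminated* if, for at least one source, it meets $I_a(\Sigma)$ in a set of positive area. We call $a\in K$ *fully illuminated* if every node belongs to an illuminated triangle, and denote the set of these slownesses by $K_{ill}$.

**Theorem 5.1** *For almost every $a\in K_{ill}$ there is a constant $C$ such that*

$$\|b-a\|_{L^\infty(\Omega)}\le C\,\|\Phi(b)-\Phi(a)\|_{L^2(\Sigma)^S}\qquad\text{for all }b\in K.\tag{5.1}$$

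*The constant may depend on $a$, $K$, $\Sigma$ and the sources.*

Note that $b$ need not be nondegenerate, illuminated or close to $a$.

*Proof* Let $K^\circ$ be the set of nondegenerate elements of $K$.

**Step 1.** We show that for every $a\in K_{ill}\cap K^\circ$, (5.1) holds for $b$ near $a$.

If not, there are $b_i=a+\epsilon_if_i\in K$ with $\epsilon_i\searrow0$, $\|f_i\|_{L^\infty}=1$ and $f_i\to f$, such that

$$\epsilon_i^{-1}\big(\Phi(b_i)-\Phi(a)\big)\to0\quad\text{almost everywhere on }\Sigma.$$

Fix a source and a point $y$ of convergence, and let $\xi_i$ be a first arrival path for $b_i$ to $y$. A subsequence converges to a first arrival path $\xi$ for $a$, with $\int_{\xi_i}a\,ds\to\int_\xi a\,ds$. Each functional $\int\phi_l\,ds$ is lower semicontinuous and each $a_l$ is positive, so each of these functionals converges. Passing to the limit in

$$\int_{\xi_i}f_i\,ds\le\frac{u_{b_i}(y)-u_a(y)}{\epsilon_i}\le\int_\xi f_i\,ds,$$

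we obtain a first arrival path $\xi=\xi_y$ with

$$\int_{\xi_y}f\,ds=0.\tag{5.2}$$

Let $T$ be a triangle illuminated by this source. By Lemma 4.1(b) and (4.1), the regular legs crossing $T$ end in a non-null subset of $\Sigma$. By Lemma 4.2 with $b=a$, for almost every such end point $y$ the path $\xi_y$ ends with a regular leg crossing $T$.

The preceding part of $\xi_y$ consists of finitely many legs from a countable list, together with segments of edges. On a non-null set of points $y$, the regular legs therefore belong to one fan and the preceding part is fixed. The only exception is that, for a tangential start, the last segment ends at the moving point $z_0$.

The integral of $f$ over the preceding part is thus a polynomial in $z_0$, and so lies in $F_0$. By analyticity, (5.2) extends to the whole fan. Lemma 3.5 now gives $f=0$ on $T$. Since $a\in K_{ill}$, the function $f$ vanishes at every node. This contradicts $\|f\|_{L^\infty}=1$.

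**Step 2.** For $k\in\mathbb N$, consider those $a\in K_{ill}\cap K^\circ$ for which (5.1) holds with $C=k$ whenever $\|b-a\|_{L^\infty}\le1/k$. Divide this set into finitely many pieces of diameter at most $1/k$. By Step 1, this covers $K_{ill}\cap K^\circ$ by countably many sets, on each of which $\Phi$ has a Lipschitz inverse.

The set $K\setminus K^\circ$ lies in finitely many hyperplanes. Hence $\Phi(K\setminus K^\circ)$ has $L$-dimensional Hausdorff measure zero. It follows that almost every $a\in K_{ill}$ satisfies

$$a\in K^\circ,\qquad\Phi(a)\notin\Phi(K\setminus K^\circ).$$

For such an $a$, suppose that $\Phi(b)=\Phi(a)$. Then $b\in K^\circ$. By Theorem 4.3, $b=a$ on a subset of positive area of each illuminated triangle, hence on the whole triangle, and so everywhere. By compactness, $\|\Phi(b)-\Phi(a)\|$ has a positive lower bound outside any neighbourhood of $a$. Together with Step 1 this proves (5.1). □

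### 5.2 The discrete problem

Let $\Gamma$ be connected and $\Sigma=\Gamma$. We recall the discretisation of [6]. The grid $G_h$ consists of $\Omega\cap h\mathbb Z^2$ and the set $\Gamma_h$ of points at which grid segments leaving $\Omega$ meet $\Gamma$. Let $\mathcal N_\alpha$ be the set of neighbours of $x_\alpha\in G_h$, where a boundary point has only interior neighbours.

For $b\in K$, the discrete state $U=U_b^j$ vanishes at the grid point nearest to the $j$-th source. At all other points it satisfies

$$\sum_{x_\beta\in\mathcal N_\alpha}\Big[\Big(\frac{U(x_\alpha)-U(x_\beta)}{|x_\alpha-x_\beta|}\Big)^+\Big]^2=b(x_\alpha)^2.$$

By [6, Lemma 2.3 and Theorem 2.6], this system has a unique solution, and there are $h_0$ and $C$, independent of $b\in K$, such that

$$\max_{G_h}|u_b^j-U_b^j|\le C\sqrt h,\qquad0<h\le h_0.\tag{5.3}$$

In [6] the source is a grid point. Moving it to one changes $u_b^j$ only by $O(h)$.

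For $x_\alpha\in\Gamma_h$, let $h_\alpha$ be the mean of its distances to the two adjacent points of $\Gamma_h$. For $v=(v^1,\dots,v^S)$ put $\|v\|_h^2=\sum_j\sum_{x_\alpha\in\Gamma_h}h_\alpha|v^j(x_\alpha)|^2$. Given $\delta_h\ge0$, the discrete functional is

$$\mathcal J_h(b)=\frac12\|U_b-u_{obs}\|_h^2+\frac{\delta_h}2\int_\Omega|\nabla b|^2.$$

It attains its minimum on $K$ by [6, Theorem 3.2].

**Theorem 5.2** *Let $a\in K$ satisfy (5.1), as almost every $a\in K_{ill}$ does. Suppose that $|u_{obs}^j-u_a^j|\le\varepsilon$ on $\Gamma$ for all $j$. Then, for sufficiently small $h$, every global minimiser $a_h$ of $\mathcal J_h$ on $K$ satisfies*

$$\|a_h-a\|_{L^\infty(\Omega)}\le C\big(\sqrt h+\delta_h+\varepsilon\big),$$

*with $C$ independent of $h$, $\delta_h$ and $\varepsilon$.*

*Proof* Put $r=\|a_h-a\|_{L^\infty}$. The Dirichlet integral is Lipschitz continuous on $K$. So (5.3) and the inequality $\mathcal J_h(a_h)\le\mathcal J_h(a)$ give

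$$\|U_{a_h}-u_{obs}\|_h^2\le C(\sqrt h+\varepsilon)^2+C\delta_hr.$$

Using (5.3) once more, we find

$$\|\Phi(a_h)-\Phi(a)\|_h\le C\big(\sqrt h+\varepsilon+\sqrt{\delta_hr}\big).$$

Since $\Gamma$ is a Lipschitz polygon, the arcs between adjacent points of $\Gamma_h$ have length $O(h)$ and are comparable to their chords. Hence $\|v\|_{L^2(\Gamma)^S}\le C(\|v\|_h+h\operatorname{lip}v)$ for Lipschitz $v$. The arrival times are uniformly Lipschitz for slownesses in $K$, so (5.1) yields

$$r\le C\big(\sqrt h+\varepsilon+\sqrt{\delta_hr}\big).$$

Young's inequality completes the proof. □

*Remark 5.3* The constant in (5.1) comes from compactness. We have no bound for it, and it may be very large for a fine triangulation or a short arc $\Sigma$. Theorem 5.2 keeps the triangulation fixed and concerns global minimisers only. It does not establish the first order convergence observed in [6].

## 6 Examples

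*Example 6.1 (One source can illuminate any mesh.)* Let $\Omega$ be a convex polygon, $\Sigma=\Gamma$ and $S=1$, with an arbitrary triangulation and source. For each triangle $T$, choose a segment from $x_0$ through the interior of $T$ to a point $y_T\in\Gamma$. We can arrange that it is parallel to no edge and meets no vertex after leaving $x_0$.

As $a$ tends to a constant in $K$ and $y\to y_T$, the first arrival paths to $y$ converge to this segment. The convergence is in $C^1$ by the uniform estimate in the proof of Lemma 2.2(a). So for $a$ near a constant and $y$ near $y_T$, the paths are direct and cross $T$. They cover a set of positive area in $T$, because in each fan $z_j$ is nonconstant and the crossing is transversal.

Thus $K_{ill}$ contains a neighbourhood in $K$ of every constant. Theorems 5.1 and 5.2 apply almost everywhere in this neighbourhood, with a single source and for any $L$.

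*Example 6.2 (Illumination cannot be omitted.)* Suppose that no first arrival path to $\Sigma$ meets the set $\{\phi_l>0\}$. Increasing $a_l$ leaves the travel times of these paths unchanged and shortens no other travel time. The data on $\Sigma$ therefore stay the same.

*Example 6.3 (Nondegeneracy cannot be omitted from Theorem 4.3.)* This is the classical rearrangement ambiguity for layered media, cf. [11]. Let $\Omega=(-1,1)\times(0,5)$, with the source at $(0,\frac12)$, and let $\varphi(z)=1+z$. Let $\psi=\varphi$ outside $[1,4]$, and let $\psi$ interpolate the values $2,5,2,5$ linearly at $z=1,2,3,4$. Put $a=\varphi(x_2)$ and $b=\psi(x_2)$.

For small $|\kappa|$, the upward ray for $a$ with horizontal momentum $\kappa$ follows the gradient of

$$W(x)=\kappa x_1+\int_{1/2}^{x_2}\sqrt{\varphi^2-\kappa^2}\,dz.$$

Since $|\nabla W|=a$, it is a first arrival path. It reaches the top side at $x_1=\int_{1/2}^5\kappa(\varphi^2-\kappa^2)^{-1/2}dz$, at the time $W(x_1,5)$. Both quantities depend only on the distribution function of $\varphi$ on $(\frac12,5)$, which equals that of $\psi$. Hence $u_a=u_b$ on an arc of the top side, although $a\ne b$ on an open part of the illuminated set.

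In particular, our results do not cover constant or layered media, such as two of the three test media in [6].
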